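\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sphere}{\mathbb{S}^{d-1}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\SW}{\operatorname{SW}}
\newcommand{\FM}{\operatorname{FMCV}}
\newcommand{\RMSE}{\operatorname{RMSE}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\Rad}{\mathfrak{R}_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
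\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}

\title{Sliced-Wasserstein Estimation with Fitted Measures as Control Variates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sliced-Wasserstein (SW) cost of order $p$ between two measures on $\R^d$ is the
integral over the sphere of a one-dimensional transport cost. From $n$ values of this
integrand at independent uniform directions, the spherical harmonics control variates of
Leluc et al.\ (2024) guarantee an error of about $n^{-d/(2(d-1))}$. We show that the same
$n$ numbers suffice for the square of this rate. Our control variate is the integrand of
a second pair of measures, fitted to the observed values. Up to logarithms, the error is
$n^{-d/(d-1)}$ for all measures with bounded support and all $p\ge 2-1/(d+1)$, and no
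estimate whose directions are chosen in advance does better. Under $p$th moments alone,
the error is $\sqrt d\,n^{-1/2-\min(1/2,1/p)}$ up to logarithms, and this exponent is the
best one valid in all dimensions. For $p\ge2$ and bounded supports, one round of
adaptation gives the strictly faster rate $n^{-1-(d+2)/(d^2-1)}$. No smoothness of the
measures is assumed. The bounds count evaluations of the integrand, and the fitting step
is not claimed to be computationally efficient.
\end{abstract}

\section{Introduction}

The Sliced-Wasserstein distance \citep{rabin} compares probability measures $\mu,\nu$ on
$\R^d$ through their projections on lines. Its $p$th power is the mean over
$\theta\in\sphere$ of the transport cost $f(\theta)$ between the two projections on
$\theta$. Each value of $f$ requires a pass through the data and a sort. The basic question
is therefore how accurately the mean can be found from $n$ values.

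Plain Monte Carlo has error $n^{-1/2}$. \citet[Theorem~2]{shcv} regress $f$ on spherical
harmonics of degree at most $2L$. For $L=o(n^{1/(2(d-1))})$, their SHCV estimate has error
$\mathcal O_{\mathbb P}(L^{-1}n^{-1/2})$, which is essentially $n^{-d/(2(d-1))}$. The
exponent tends to $1/2$ as $d$ grows. So does that of every published bound for general
measures that we know, because these bounds use only the smoothness of $f$.

In this paper we show that the decay to $1/2$ can be avoided. SW integrands form a much
smaller set than their smoothness suggests, and so do their gradients. A member of this set
can be learned from its values at a rate that survives in high dimension. We use the
learned function as a control variate and call the method \emph{Fitted-Measure Control
Variates} (FMCV). Like SHCV, it sees only the scalars $f(\theta_i)$, and has no access to
the measures or to their projections.

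\paragraph{Related methods.}
The control neighbors of \citet{cvnn} attain $n^{-1/2-1/(d-1)}$ on the sphere, which is
optimal for Lipschitz integrands \citep{bakhvalov}. \citet{douzal} stabilize SHCV and obtain
faster rates for measures with Sobolev densities. Quasi-Monte Carlo sets, repulsive point
processes and spherical designs are studied by \citet{sisouk}, \citet{petrovic} and
\citet{clement}. For $p\ge2$ the integrand is semiconcave, so another benchmark is adaptive
randomized quadrature of convex functions \citep{novak,katscher}, whose rate in $d-1$
variables is $n^{-1/2-2/(d-1)}$. Our adaptive step borrows from that work the idea of
sampling where convexity leaves the most uncertainty.

Fitting on one sample and correcting on another is classical \citep{oates,migliorati}.
We analyze the fit with the optimistic rates of \citet{srebro}, the
$\varepsilon$-approximations of \citet{mww}, and Maurey's sampling argument
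\citep{pisier,barron}. What is new here are the complexity bounds for SW integrands and
their increments, the resulting rates, and the lower bounds.

\paragraph{Contributions.}
Up to logarithmic factors, we prove the following (see Table~\ref{tab}).
\begin{itemize}
\item For bounded supports and $p\ge2-1/(d+1)$, the minimax error of non-adaptive estimates
is $n^{-d/(d-1)}$. FMCV attains it with i.i.d.\ uniform directions. For smaller $p$, its
exponent still exceeds $1$ in every dimension.
\item Under the assumption of \citet{shcv}, finite $p$th moments, the error is at most
$\sqrt d/n$ for $p\le2$ and $\sqrt d\,n^{-1/2-1/p}$ for $p>2$. Neither exponent can be raised
by an amount independent of $d$ with non-adaptive directions.
\item For bounded supports and $p\ge2$, one round of adaptation beats every non-adaptive
estimate by a power of $n$.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{llcccc}
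\toprule
Method & Exponent & $d=3$ & $d=5$ & $d=10$ & $d\to\infty$\\
\midrule
SHCV & $d/(2(d-1))$ & 0.750 & 0.625 & 0.556 & $1/2$\\
Control neighbors & $1/2+1/(d-1)$ & 1.000 & 0.750 & 0.611 & $1/2$\\
Adaptive convex quadrature & $1/2+2/(d-1)$ & 1.500 & 1.000 & 0.722 & $1/2$\\
\textbf{FMCV, uniform} & $d/(d-1)$ & 1.500 & 1.250 & 1.111 & $1$\\
\textbf{FMCV, adaptive} & $1+(d+2)/(d^2-1)$ & 1.625 & 1.292 & 1.121 & $1$\\
\midrule
Limit for non-adaptive estimates & $d/(d-1)$ & 1.500 & 1.250 & 1.111 & $1$\\
Limit for all estimates & $1+3/(2(d-1))$ & 1.750 & 1.375 & 1.167 & $1$\\
\bottomrule
\end{tabular}
\caption{Exponent of $1/n$ in the error bound, for $p=2$ and bounded supports.}
\label{tab}
\end{table}

\paragraph{Outline.}
Section~\ref{sec:ot} sets up the problem and Section~\ref{sec:mc} recalls the learning bound
we need. Section~\ref{sec:est} defines FMCV, Section~\ref{sec:theory} states the results, and
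Section~\ref{sec:end} lists what remains open. All proofs are in the appendix.

\paragraph{Notation.}
Throughout, $d\ge2$, $p\in[1,\infty)$, $n\ge3$ and
\[
D=d-1,\qquad \rho=\frac1{d+1},\qquad \kappa=\min\Big(\frac12,\frac1p\Big).
\]
The uniform law on $\sphere$ is $\U$, and $\I(g)=\int g\dd\U$. Positive constants may change
from line to line: $C_0$ is absolute, $C_p$ depends on $p$ only, and $c,C$ depend on $(p,d)$.
We write $A\lesssim B$ if $A\le C(\log n)^{C_0}B$.

\section{Sliced Transport Costs and Minimax Errors}\label{sec:ot}

\subsection{Sliced Transport Costs}

Let $Q_\xi(\theta,\cdot)$ be the quantile function of $\ip\theta X$ for $X\sim\xi$. On the
line, the monotone coupling is optimal for every even convex cost $\psi$
\citep[Section~2]{bobkov}. For $\theta\in\R^d$ we may thus define
\begin{equation}\label{eq:f}
f^\psi_{\mu,\nu}(\theta)
=\min_{\pi}\int\psi(\ip\theta{x-y})\dd\pi(x,y)
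=\int_0^1\psi\big(Q_\mu(\theta,u)-Q_\nu(\theta,u)\big)\dd u,
\end{equation}
where $\pi$ ranges over the couplings of $\mu$ and $\nu$. The last expression is linear in
$\psi$. For $\psi=|\cdot|^p$ we write $f_{\mu,\nu}$, or simply $f$. This function is even and
$p$-homogeneous, and $\SW_p^p(\mu,\nu)=\I(f)$.

We consider two classes of pairs of probability measures:
\[
\cM_p=\Big\{(\mu,\nu):\int\|x\|^p\dd(\mu+\nu)\le1\Big\},\qquad
\cB=\{(\mu,\nu):\text{both supported in }\{\|x\|\le1\}\}.
\]
Other scales follow by dilation. For either class $\cC$, let $\cF(\cC)$ be the set of its
integrands, restricted to $\sphere$. By the first expression in \eqref{eq:f}, they are bounded
by $2^p$ and $p2^p$-Lipschitz. Hence $\cF(\cC)$ is totally bounded in the uniform norm.

\subsection{Minimax Errors}

\begin{definition}
An \emph{$n$-point estimate} is a measurable function of a random seed and of values
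$f(\theta_1),\dots,f(\theta_n)$. It is \emph{non-adaptive} if the directions depend on the seed
only, and \emph{adaptive} if each may also depend on the earlier values. We denote by
$e_n^{\rm na}(\cC)$ and $e_n^{\rm ad}(\cC)$ the infimum, over estimates of each kind, of the
worst root mean squared error (RMSE) for $\SW_p^p(\mu,\nu)$ over $(\mu,\nu)\in\cC$.
\end{definition}

Monte Carlo, randomized quasi-Monte Carlo, SHCV and control neighbors are all non-adaptive.

\section{Monte Carlo with Nonlinear Control Variates}\label{sec:mc}

If $\hat f$ has a known integral, then $\I(\hat f)$ plus the average of $f-\hat f$ over $n$
fresh uniform directions is unbiased, with variance at most $\I[(f-\hat f)^2]/n$. When
$\hat f$ is fitted within a nonlinear family, the size of the residual is governed by the
worst-case Rademacher complexity
\[
\Rad(\cG)=\sup_{z_1,\dots,z_n\in\sphere}\ \E\sup_{g\in\cG}
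\Big|\frac1n\sum_{i=1}^n\zeta_i\,g(z_i)\Big|,
\]
where the $\zeta_i$ are independent uniform signs. We use the following result, specialized to
the squared loss.

\begin{theorem}[\citealp{srebro}, Theorem~1]\label{th:sst}
Let $\cG$ be a finite class of measurable functions bounded by $B$, and let $z_1,\dots,z_n$ be
i.i.d.\ with law $P$. With probability at least $1-\delta$, every $g\in\cG$ satisfies
\[
\int g^2\dd P\le C_0\Big(\frac1n\sum_{i=1}^ng(z_i)^2+\Rad(\cG)^2\log^3n
+\frac{B^2\log(1/\delta)}n\Big).
\]
\end{theorem}

\section{Sliced-Wasserstein Estimate with Fitted Measures as Control Variates}\label{sec:est}

\begin{definition}[FMCV]
Fix $\cC\in\{\cM_p,\cB\}$, put $\eta=n^{-3}$, and let $\cN\subset\cF(\cC)$ be a finite
$\eta$-net of $\cF(\cC)$ in the uniform norm. The estimate $\FM_n$ is the output of
Algorithm~\ref{alg}, with ties broken by a fixed order on $\cN$. It uses $3n$ values of $f$,
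and its uniform version is non-adaptive.
\end{definition}

\begin{algorithm}[h]
\caption{Fitted-Measure Control Variate Estimate}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $\theta_1,\dots,\theta_n$ i.i.d.\ from $\U$.
\STATE Set $\cV=\{g\in\cN:\max_{i\le n}|g(\theta_i)-f(\theta_i)|\le2\eta\}$. Return $0$ if
$\cV$ is empty.
\STATE \emph{Uniform version:} set $q=1$.\\
\emph{Adaptive version:} set $b=\max_{g\in\cV}g-\min_{g\in\cV}g$ and
$q=\frac12+\frac{b}{2\I(b)}$, or $q=1$ if $b\equiv0$.
\STATE Draw $\theta_{n+1},\dots,\theta_{3n}$ i.i.d.\ from $q\dd\U$.
\STATE Choose $\hat f\in\cV$ minimizing
$\sum_{i=n+1}^{2n}\{(f-\hat f)(\theta_i)/q(\theta_i)\}^2$.
\STATE Return $\FM_n=\I(\hat f)+\frac1n\sum_{i=2n+1}^{3n}(f-\hat f)(\theta_i)/q(\theta_i)$.
\end{algorithmic}
\end{algorithm}

\begin{remark}[Complexity]
The net $\cN$ and the integrals of its elements depend only on $(n,d,p,\cC)$. Apart from the
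$3n$ evaluations, the work is therefore independent of the number of atoms of $\mu$ and $\nu$.
However, the net is very large, and we do not know a polynomial-time implementation. Our results
concern the error as a function of the number of evaluations, as does Theorem~2 of \citet{shcv}.
\end{remark}

\section{Theoretical Analysis}\label{sec:theory}

Call $f$ \emph{admissible} for $\cC$ if it is within $\eta$, in the uniform norm, of an element
of $\cF(\cC)$. This holds in particular when $(\mu,\nu)\in\cC$.

\subsection{Elementary Properties}

\begin{proposition}[Bias and variance]\label{prop:var}
If $f$ is admissible, then $\cV\neq\emptyset$ and $\FM_n$ is unbiased. With
$\cG=\{(g-g')/q:g,g'\in\cV\}$,
\[
\E\big|\FM_n-\I(f)\big|^2\le\frac{C_0}n\big(\eta^2+\log^3n\;\E[\Rad(\cG)^2]\big).
\]
\end{proposition}

The next property drives the sharp rate. Let $\disc(\xi,\xi_0)=\sup_W|\xi(W)-\xi_0(W)|$, where
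$W$ ranges over intersections of two halfspaces, each open or closed. A small discrepancy makes
the integrands close in the \emph{Lipschitz} norm, even for atomic measures, whose integrands
have kinks.

\begin{proposition}[Lipschitz stability]\label{prop:stab}
Let $\psi$ be even, convex and $C^1$, with $\psi'$ bounded by $\Lambda$ and $K$-Lipschitz on
$[-2,2]$. Let $(\mu,\nu),(\mu_0,\nu_0)\in\cB$ satisfy $\disc(\mu,\mu_0)\le\varepsilon$ and
$\disc(\nu,\nu_0)\le\varepsilon$. Then $g=f^\psi_{\mu,\nu}-f^\psi_{\mu_0,\nu_0}$ satisfies
\[
|g(\theta)|\le4\Lambda\varepsilon,\qquad
|g(\theta)-g(\theta')|\le44K\varepsilon\,\|\theta-\theta'\|
\qquad(\theta,\theta'\in\sphere).
\]
\end{proposition}

\subsection{Error Bounds}

Elements of $\cV$ nearly agree at $\theta_1,\dots,\theta_n$. Their differences are thus
increments over distances of about $n^{-1/D}$. For $p\ge2$, Proposition~\ref{prop:stab} shows
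that these increments have complexity about $n^{-1/2}n^{-1/D}$, and the final average gains
another $n^{-1/2}$.

\begin{theorem}[Convergence rate, bounded supports]\label{th:main}
Let $\cC=\cB$ and let $f$ be admissible.
\begin{enumerate}
\item[(i)] With $\beta=\min(1,p-1+\rho)$, the uniform version satisfies
\[
\RMSE(\FM_n)\lesssim n^{-1-\beta/(d-1)}.
\]
In particular, $\RMSE(\FM_n)\lesssim n^{-d/(d-1)}$ when $p\ge2-1/(d+1)$.
\item[(ii)] If $p\ge2$, the adaptive version satisfies
\[
\RMSE(\FM_n)\lesssim\min\big\{n^{-1-(d+2)/(d^2-1)},\ n^{-1/2-2/(d-1)}\big\}.
\]
\end{enumerate}
\end{theorem}

The second term in (ii) is the classical rate for convex functions. The first term is smaller
for every $d\ge3$.

\begin{theorem}[Convergence rate, finite moments]\label{th:mom}
Let $\cC=\cM_p$ and let $f$ be admissible. The uniform version satisfies both
\[
\RMSE(\FM_n)\le C_p\sqrt d\,(\log n)^6\,n^{-1/2-\kappa}
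\qquad\text{and}\qquad
\RMSE(\FM_n)\lesssim n^{-1/2-1/(d-1)}.
\]
\end{theorem}

For fixed measures, the scale need not be known.

\begin{corollary}[Fixed measures]\label{cor}
Fix $\mu,\nu$ with finite $p$th moments and let $R_n=\log^2n$. Apply FMCV to $f/R_n^p$ and
multiply the output by $R_n^p$. With $\cC=\cM_p$ and uniform directions, for all large $n$,
\[
\RMSE\lesssim n^{-1/2-\max\{\kappa,\,1/(d-1)\}}.
\]
If $\int e^{t\|x\|}\dd(\mu+\nu)<\infty$ for some $t>0$, then with $\cC=\cB$ the bounds of
Theorem~\ref{th:main} hold for all large $n$.
\end{corollary}

The first bound has a strictly larger exponent than Theorem~2 of \citet{shcv}, for every $p$ and
$d$ and under the same hypotheses.

\subsection{Lower Bounds}

\begin{theorem}[Minimax lower bounds]\label{th:low}
For $n\ge C$:
\begin{enumerate}
\item[(i)] $e_n^{\rm na}(\cB)\ge c\,n^{-d/(d-1)}$ for every $p\ge1$, already for measures with
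fewer than $4d$ atoms;
\item[(ii)] $e_n^{\rm ad}(\cM_p)\ge c\,n^{-1/2-1/p-2/(d-1)}$ for every $p\ge1$;
\item[(iii)] $e_n^{\rm ad}(\cB)\ge c\,n^{-1-3/(2(d-1))}/\sqrt{\log n}$ for $p=2$.
\end{enumerate}
\end{theorem}

Together, Theorems~\ref{th:main}(i) and~\ref{th:low}(i) give
\[
c\,n^{-d/(d-1)}\le e_n^{\rm na}(\cB)\lesssim n^{-d/(d-1)}
\qquad\text{for }p\ge2-\tfrac1{d+1}.
\]
By Theorem~\ref{th:main}(ii), adaptation then strictly raises the exponent for $p\ge2$. Dilation
by $2^{-1/p}$ maps $\cB$ into $\cM_p$, so (i) also holds for $\cM_p$. With (ii), this shows that
$1/2+\kappa$ is the largest exponent for $e_n^{\rm na}(\cM_p)$ that is valid in all dimensions.

\section{Conclusion}\label{sec:end}

Fitting a pair of measures to the observed costs squares the rate guaranteed for SHCV, and the
squared rate is optimal for non-adaptive directions, bounded supports and $p\ge2-1/(d+1)$. We have
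not determined the exact exponent for smaller $p$, for $\cM_p$ in a fixed dimension, or for
adaptive estimates when $d\ge3$. For $p=2$ and bounded supports, the adaptive exponent lies between
$1+(d+2)/(d^2-1)$ and $1+3/(2(d-1))$. The main practical question is whether the fit can be
computed efficiently.

\appendix
\section{Mathematical Proofs}

\subsection{Proofs of Propositions~\ref{prop:var} and~\ref{prop:stab}}

\textbf{Proof of Proposition~\ref{prop:var}.}
Choose $f^*\in\cN$ with $\|f-f^*\|_\infty\le2\eta$. Then $f^*\in\cV$. The function $q$ is a
probability density with $q\ge1/2$. Put $\hat g=(f^*-\hat f)/q\in\cG$. Given the first $2n$
directions, $\FM_n$ has mean $\I(f)$ and variance at most
\[
\frac1n\int\Big(\frac{f-\hat f}q\Big)^2q\dd\U\le\frac2n\Big(16\eta^2+\int\hat g^2q\dd\U\Big).
\]
Since $f^*$ competes in Step~5, the empirical $L_2$ norm of $(f-\hat f)/q$ on the second batch is
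at most $4\eta$. That of $\hat g$ is thus at most $8\eta$.

Given the first batch, $\cG$ and $q$ are fixed, so Theorem~\ref{th:sst} applies to the second batch
with $B=\max_{g\in\cG}\|g\|_\infty$. Taking all $z_i$ equal in the definition of $\Rad$ and using
Khintchine's inequality gives $B^2\le2n\Rad(\cG)^2$. Hence, with conditional probability at least
$1-\delta$,
\[
\int\hat g^2q\dd\U\le C_0\big\{\eta^2+\Rad(\cG)^2(\log^3n+\log(1/\delta))\big\}.
\]
Integrate this tail bound and average over the first batch.\qed

\medskip\noindent\textbf{Proof of Proposition~\ref{prop:stab}.}
Fix $\theta$ with $0<\|\theta\|\le1$ and write $Q_\xi=Q_\xi(\theta,\cdot)$. The $L_1$ distance
between two quantile functions equals the one between the distribution functions. The projections
live in $[-1,1]$, so
\begin{equation}\label{eq:Q}
\|Q_\mu-Q_{\mu_0}\|_1+\|Q_\nu-Q_{\nu_0}\|_1\le4\varepsilon .
\end{equation}
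With \eqref{eq:f}, this proves the first bound.

Now fix a unit vector $e$. For a probability measure $\xi$ on the unit ball and $X\sim\xi$, put
\[
v_\xi(u)=\E\big[\ip eX\,\big|\,\ip\theta X=Q_\xi(u)\big],\qquad V_\xi(u)=\int_0^uv_\xi .
\]
Then $|v_\xi|\le1$, so $V_\xi$ is $1$-Lipschitz. We claim that
\begin{equation}\label{eq:V}
\|V_\mu-V_{\mu_0}\|_\infty\le3\varepsilon,\qquad\|V_\nu-V_{\nu_0}\|_\infty\le3\varepsilon .
\end{equation}
Given $u\in[0,1]$, choose $s\in\R$ and $\alpha\in[0,1]$ such that
$\chi(x)=(1-\alpha)\mathbf 1\{\ip\theta x<s\}+\alpha\mathbf 1\{\ip\theta x\le s\}$ has
$\int\chi\dd\mu=u$. For every $\xi$, the function $v_\xi$ is constant on the interval
$\{Q_\xi=s\}$, whence
\[
V_\xi\Big(\int\chi\dd\xi\Big)=\int\chi(x)\ip ex\dd\xi(x).
\]
Let $u_0=\int\chi\dd\mu_0$, so that $|u-u_0|\le\varepsilon$. Writing
$\ip ex=\int_0^1(\mathbf 1\{\ip ex>t\}-\mathbf 1\{\ip ex<-t\})\dd t$ gives
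$|V_\mu(u)-V_{\mu_0}(u_0)|\le2\varepsilon$. The Lipschitz property yields the first half of
\eqref{eq:V}, and the second is identical.

Along a chord of the unit ball with direction $e$, both integrands are Lipschitz, hence
differentiable at almost every point. Let $\theta\ne0$ be such a point. Draw $u$ uniformly, and draw
$X\sim\mu$ and $Y\sim\nu$ conditionally on $\ip\theta X=Q_\mu(u)$ and $\ip\theta Y=Q_\nu(u)$. This
coupling is optimal at $\theta$. The $C^1$ function $\theta'\mapsto\E\psi(\ip{\theta'}{X-Y})$ thus
touches $f^\psi_{\mu,\nu}$ from above at $\theta$, and the two derivatives agree:
\[
\partial_ef^\psi_{\mu,\nu}(\theta)=\int_0^1k\,(v_\mu-v_\nu)\dd u,\qquad k=\psi'(Q_\mu-Q_\nu).
\]
Define $k_0$ likewise for $(\mu_0,\nu_0)$, and let $W=V_\mu-V_{\mu_0}-V_\nu+V_{\nu_0}$. Then
\[
\partial_eg(\theta)=\int_0^1k\,W'\dd u+\int_0^1(k-k_0)(v_{\mu_0}-v_{\nu_0})\dd u .
\]
Since $\psi'(0)=0$, we have $|k|\le2K$. Since quantile functions are monotone, $k$ has total
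variation at most $4K$. Moreover $W(0)=0$ and $|W|\le6\varepsilon$. Integration by parts bounds the
first term by $36K\varepsilon$, and \eqref{eq:Q} bounds the second by $8K\varepsilon$. Integrating
along the chord completes the proof.\qed

\subsection{Covering Bounds}

\textbf{Entropy integral.}
Let $\cA$ be a class of functions bounded by $B$. Suppose that its restriction to any $n$ points is
covered by $N(\gamma)$ balls of radius $\gamma$ in the uniform norm. Dudley's chaining bound states
that, for every $\gamma_0>0$,
\begin{equation}\label{eq:dudley}
\Rad(\cA)\le C_0\Big(\gamma_0+\frac1{\sqrt n}\int_{\gamma_0}^{B}\sqrt{\log(2N(\gamma))}\dd\gamma\Big),
\end{equation}
where the integral is zero if $\gamma_0\ge B$. In particular, if $A\ge B$ and
$\log N(A\varepsilon)\lesssim\varepsilon^{-2+2\rho}$ for $\varepsilon\in[1/n,1]$, then
$\gamma_0=A/n$ gives
\begin{equation}\label{eq:local}
\Rad(\cA)\lesssim A\big\{n^{-1}+n^{-1/2}(B/A)^\rho\big\}.
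\end{equation}

\medskip\noindent\textbf{Increments.}
Let $a(\theta)$ be a point nearest to $\theta$ among $\theta_1,\dots,\theta_n$, and put
\[
h=\max\Big\{\frac1n,\ \sup_{\theta\in\sphere}\|\theta-a(\theta)\|\Big\}\le2,\qquad
\Delta g(\theta)=g(\theta)-g(a(\theta)).
\]
A union bound over a $t/2$-net of the sphere gives $\mathbb P(h>t)\le Ct^{-D}e^{-cnt^D}$ for
$t\in[1/n,2]$. Therefore
\begin{equation}\label{eq:h}
\E h^s\lesssim n^{-s/D}\qquad(0<s\le4).
\end{equation}
By the definition of $\cV$,
\begin{equation}\label{eq:inc}
\|(g-g')-(\Delta g-\Delta g')\|_\infty\le4\eta\qquad(g,g'\in\cV).
\end{equation}
For the uniform version, with $\cF=\cF(\cC)$, it follows that
\begin{equation}\label{eq:G}
\Rad(\cG)\le\min\{2\Rad(\cF),\ 4\eta+2\Rad(\Delta\cF)\}.
\end{equation}

\medskip\noindent\textbf{Approximation by few atoms.}
\begin{theorem}[\citealp{mww}]\label{th:mww}
Let $d\ge2$. Consider a finite set system in which any $m$ sets split the points into $O(m^d)$
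classes. For every $\varepsilon\in(0,1]$ there is a subfamily of
$O((\varepsilon^{-1}\log(2/\varepsilon))^{2d/(d+1)})$ points in which every set has the same
relative frequency as in the whole family, up to $\varepsilon$.
\end{theorem}

Intersections of two halfspaces satisfy the hypothesis, since $2m$ hyperplanes in $\R^d$ create
$O(m^d)$ faces. They also form a VC class, so a large i.i.d.\ sample has arbitrarily small
discrepancy. Note that $2d/(d+1)=2-2\rho$. Thus, for $\varepsilon\in[1/n,1]$, every probability
measure on the unit ball is within discrepancy $\varepsilon$ of a uniform measure on at most
$m_\varepsilon\lesssim\varepsilon^{-2+2\rho}$ points of the ball, repetitions allowed.

\begin{lemma}\label{lem:cover}
Let $\psi,\Lambda,K$ be as in Proposition~\ref{prop:stab}, with $\Lambda\le2K$, and let
$\cF^\psi=\{f^\psi_{\mu,\nu}:(\mu,\nu)\in\cB\}$. The class $\Delta\cF^\psi$ is bounded by
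$2\Lambda h$. Uniformly in $\psi$ and in the first batch, its covering numbers satisfy
\[
\log N\big(C_0\varepsilon\min(\Lambda,Kh)\big)\lesssim\varepsilon^{-2+2\rho}
\qquad(1/n\le\varepsilon\le1).
\]
\end{lemma}

\begin{proof}
Each $f^\psi_{\mu,\nu}$ is $2\Lambda$-Lipschitz by \eqref{eq:f}, which gives the first claim.
Replace $\mu$ and $\nu$ by the uniform measures above. By Proposition~\ref{prop:stab},
$\Delta f^\psi_{\mu,\nu}$ changes by at most $\varepsilon\min(8\Lambda,44Kh)$. Next move every atom
to a fixed $n^{-2}$-net of the ball with at most $(3n^2)^d$ points. The further change is at most
$4\Lambda n^{-2}\le8\varepsilon\min(\Lambda,Kh)$, because $\varepsilon,h\ge1/n$. At most
$\{m_\varepsilon(3n^2)^{dm_\varepsilon}\}^2$ pairs arise in this way.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\textbf{Part (i).}
Let $\cF=\cF(\cB)$. By Proposition~\ref{prop:var}, \eqref{eq:h} and \eqref{eq:G}, it suffices to prove
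\begin{equation}\label{eq:goal}
\Rad(\Delta\cF)\lesssim n^{-1/2}h^\beta .
\end{equation}
For $p\ge2$, apply Lemma~\ref{lem:cover} to $\psi=|\cdot|^p$, with $\Lambda=p2^{p-1}$ and
$K=p(p-1)2^{p-2}$. Then \eqref{eq:local} with $A=B=Ch$ gives \eqref{eq:goal}.

For $p<2$ we decompose the cost by scales. For $0<r\le2$, let $\psi_r$ be the Huber cost, defined by
$\psi_r(0)=0$ and $\psi_r'(t)=\operatorname{sign}(t)\min(|t|,r)$. It has $\Lambda=r$ and $K=1$. Use
Lemma~\ref{lem:cover} and \eqref{eq:local} with $A=C_0\min(r,h)$ and $B=2rh$. Since
$h^\rho\ge n^{-1/2}$, we get, uniformly in $r$,
\begin{equation}\label{eq:huber}
\Rad(\Delta\cF^{\psi_r})\lesssim n^{-1/2}\min(r,h)\max(r,h)^\rho .
\end{equation}
As $r\to0$, $\psi_r/r$ converges uniformly to $|\cdot|$, so \eqref{eq:huber} gives \eqref{eq:goal}
for $p=1$. For $1<p<2$ and $|t|\le2$, differentiating both sides shows that
\[
|t|^p=p(p-1)\Big\{2^{p-2}\psi_2(t)+(2-p)\int_0^2r^{p-3}\psi_r(t)\dd r\Big\}.
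\]
By \eqref{eq:f}, $f_{\mu,\nu}$ is the same mixture of the functions $f^{\psi_r}_{\mu,\nu}$. Hence
\[
\sqrt n\,\Rad(\Delta\cF)\lesssim h+h^\rho\int_0^hr^{p-2}\dd r+h\int_h^2r^{p-3+\rho}\dd r
\lesssim h^{\min(1,\,p-1+\rho)} .
\]
This proves \eqref{eq:goal}.

\medskip\noindent\textbf{Part (ii).}
We first bound the uncertainty left by the first batch.

\begin{lemma}\label{lem:env}
If $p\ge2$ and $\cC=\cB$, then $\I(b)\le Ch^2$.
\end{lemma}

\begin{proof}
Since $b\le2^p$, we may assume that $h$ is below a small constant. Let
$\iota(z)=(1,z)/\|(1,z)\|$ for $z\in\R^D$. This map is bi-Lipschitz on $[-3,3]^D$, and $2d$ rotated
copies of $\iota([-1,1]^D)$ cover the sphere. It is thus enough to bound
$\int_{[-1,1]^D}b(\iota(z))\dd z$.

Let $\Gamma=\{z\in[-3,3]^D:\iota(z)\in\{\theta_1,\dots,\theta_n\}\}$. Every point of $[-2,2]^D$ is
within $h'=Ch$ of $\Gamma$, and we may assume $r:=4\sqrt D\,h'\le1$. Extend each $g\in\cV$ by
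homogeneity. By \eqref{eq:f} and $p\ge2$, the map $z\mapsto g(1,z)$ is a minimum of functions whose
gradients and Hessians are bounded by $C$ on $[-3,3]^D$. So $\phi_g(z)=C\|z\|^2-g(1,z)$ is convex and
Lipschitz there, with constants independent of $g$. Fix $g_0\in\cV$ and write $\phi=\phi_{g_0}$. On
$\Gamma$ we have $|\phi_g-\phi|\le\eta':=C\eta$ for all $g\in\cV$.

Fix $z\in[-1,1]^D$ and let $O_t$ be the closed ball of radius $t$ around $z$. Let $\ell$ be an
affine function supporting $\phi$ at $z$, and let $\omega(z)=\max_{O_{4h'}}(\phi-\ell)$. Then
\[
-\eta'\le\phi_g-\ell\le\omega(z)+\eta'\quad\text{on }\Gamma\cap O_{4h'}.
\]
For every unit vector $v$, some point of $\Gamma$ lies within $h'$ of $z+3h'v$. Hence the convex hull
of $\Gamma\cap O_{4h'}$ contains $O_{2h'}$, and by convexity the upper bound extends to $O_{2h'}$.
Taking $z'\in\Gamma\cap O_{h'}$, convexity also gives
\[
(\phi_g-\ell)(z)\ge2(\phi_g-\ell)(z')-(\phi_g-\ell)(2z'-z)\ge-\omega(z)-3\eta' .
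\]
Both bounds hold for all $g\in\cV$, so $b(\iota(z))\le2\omega(z)+4\eta'$.

The ball $O_{4h'}$ lies in the convex hull of the points $z\pm re_j$, and $\phi-\ell$ is convex and
nonnegative. Thus
\[
\omega(z)\le\sum_{j=1}^D\{\phi(z+re_j)+\phi(z-re_j)-2\phi(z)\}.
\]
The integral of the $j$th term over $z_j\in[-1,1]$ telescopes. What remains are two integrals of
$\phi(z+re_j)-\phi(z)$ over intervals of length $r$, each at most $Cr^2$ in absolute value. Since
$\eta\le h^2$, the lemma follows.
\end{proof}

In the adaptive version, elements of $\cG$ are bounded by $b/q\le2\I(b)\le Ch^2$. In particular
$\Rad(\cG)\le Ch^2$. Next, $q\ge1/2$, and $\eta\le\varepsilon h$ for $\varepsilon\ge1/n$. So
\eqref{eq:inc} and Lemma~\ref{lem:cover} show that $\cG$ satisfies
$\log N(Ch\varepsilon)\lesssim\varepsilon^{-2+2\rho}$. Applying \eqref{eq:local} with $A$ of order $h$
and $B$ of order $h^2$, we conclude that
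\[
\Rad(\cG)\lesssim\min\{n^{-1/2}h^{1+\rho},\ h^2\}.
\]
Proposition~\ref{prop:var} and \eqref{eq:h} finish the proof, because
$(1+\rho)/D=(d+2)/(d^2-1)$.\qed

\subsection{Proofs of Theorem~\ref{th:mom} and Corollary~\ref{cor}}

\textbf{Proof of Theorem~\ref{th:mom}.}
Let $\cF=\cF(\cM_p)$. The Lipschitz property gives $\Rad(\Delta\cF)\le p2^ph$. The second bound of the
theorem then follows from Proposition~\ref{prop:var}, \eqref{eq:h} and \eqref{eq:G}. For the first, it
suffices to show that
\begin{equation}\label{eq:radF}
\Rad(\cF)\le C_p\sqrt d\,(\log n)^4\,n^{-\kappa}.
\end{equation}
Fix $z_1,\dots,z_n\in\sphere$, identify functions with their values at these points, and write
$\cE(g)=n^{-1}\sum_i\zeta_ig(z_i)$.

\emph{Step 1: building blocks.}
Let $\cH$ be the convex hull of the indicators of the sets $\{\theta:\ip\theta x>s\}$, with
$x\in\R^d$ and $s\in\R$. It contains $0$. By Sauer's lemma, at most $(n+1)^{d+1}$ of these indicators
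are distinct. For $\lambda\in(0,1]$ let
\[
\cA_\lambda=\{(\lambda v-u)_+:u,v\in\cH\}.
\]
These classes increase with $\lambda$, and $\cA_\lambda$ is bounded by $\lambda$.

For $u\in\cH$, let $u_m$ be an average of $m$ indicators drawn independently according to the weights
of $u$. By Bernstein's inequality and a union bound, some realization satisfies
$|u_m-u|\le C_0(\sqrt{u\log n/m}+\log n/m)$ at all $n$ points. Treating $u\ge\log n/m$ and
$u<\log n/m$ separately, we get $|\sqrt{u_m}-\sqrt u|\le C_0\sqrt{\log n/m}$. Define $v_m$ likewise.

Now $(\lambda v-u)_+=(\lambda v-\min(u,\lambda))_+$, and $t\mapsto\min(t^2,\lambda)$ is
$2\sqrt\lambda$-Lipschitz. So replacing $(u,v)$ by $(u_m,v_m)$ changes this function by at most
$C_0\sqrt{\lambda\log n/m}$. It follows that $\cA_\lambda$ has
$\log N(\gamma)\le C_0d\lambda\gamma^{-2}\log^2n$ for $\gamma\le\sqrt\lambda$. By \eqref{eq:dudley} with
$B=\sqrt\lambda$ and $\gamma_0=\sqrt{\lambda/n}$,
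\[
\E\sup_{g\in\cA_\lambda}|\cE(g)|\le C_0\sqrt{d\lambda/n}\,\log^2n .
\]
Let $Z=1+\sum_\lambda\sqrt{2n/\lambda}\,\sup_{\cA_\lambda}|\cE|$, the sum being over
$\lambda=2^{-j}\in[1/n,1]$. Then $\E Z\le C_0\sqrt d\log^3n$. For all $\lambda\in(0,1]$,
$g\in\cA_\lambda$ and $\alpha\in[0,1/2]$, we have
\begin{equation}\label{eq:Z}
|\cE(g)|\le Z\min\big(\lambda,\sqrt{\lambda/n}\big)\le Z\lambda^{1-\alpha}n^{-\alpha}.
\end{equation}
Here we used $|g|\le\lambda$ when $\lambda<1/n$, and otherwise rounded $\lambda$ up to a power of two.

\emph{Step 2: decomposition of the integrand.}
We use a classical formula for transport costs on the line \citep[cf.][Section~2]{bobkov}. Put
$S_\xi(\theta,s)=\xi\{x:\ip\theta x>s\}$ and
$g_{s,t}(\theta)=(S_\nu(\theta,t)-S_\mu(\theta,s))_+$. Under the monotone coupling,
$g_{s,t}(\theta)=\mathbb P(\ip\theta X\le s,\ \ip\theta Y>t)$. Define
\[
k_{\mu,\nu}=p(p-1)\iint_{|s|<t}(t-s)^{p-2}g_{s,t}\dd s\dd t\quad(p>1),\qquad
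k_{\mu,\nu}=\int_0^\infty g_{t,t}\dd t\quad(p=1).
\]
Then
\begin{equation}\label{eq:four}
f_{\mu,\nu}(\theta)=k_{\mu,\nu}(\theta)+k_{\nu,\mu}(\theta)+k_{\mu,\nu}(-\theta)+k_{\nu,\mu}(-\theta).
\end{equation}
Indeed, for $p>1$ and reals $x<y$, we have
$(y-x)^p=p(p-1)\iint_{x\le s<t<y}(t-s)^{p-2}\dd s\dd t$. Take expectations under the monotone
coupling, and map the region $s+t<0$ onto $|s|<t$ by $(\theta,s,t)\mapsto(-\theta,-t,-s)$. For $p=1$,
split $f=\int|S_\mu-S_\nu|\dd t$ at $t=0$.

Let $T(t)=(\mu+\nu)\{\|x\|\ge t\}$, so that $\int_0^\infty pt^{p-1}T(t)\dd t\le1$. Let $|s|\le t$ with
$t>0$, and suppose that $g_{s,t}\not\equiv0$. Then $T(t)>0$ and $S_\nu(\cdot,t)\in T(t)\cH$. We claim that
$S_\mu(\cdot,s)\in2T(|s|)\cH$. This is clear if $s\ge0$ or $T(|s|)\ge1/2$. In the remaining case
$S_\mu(\cdot,s)\ge1/2\ge S_\nu(\cdot,t)$, so $g_{s,t}$ would vanish. Hence
$g_{s,t}\in2T(|s|)\cA_\lambda$ with $\lambda=T(t)/(2T(|s|))$, and \eqref{eq:Z} gives
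\[
|\cE(g_{s,t})|\le2Zn^{-\alpha}\,T(|s|)^\alpha\,T(t)^{1-\alpha}.
\]
The same bound holds for the pieces of the other three terms of \eqref{eq:four}.

\emph{Step 3: integration.}
For $p=1$, take $\alpha=1/2$ to get $|\cE(f_{\mu,\nu})|\le8Zn^{-1/2}$. For $p>1$, substitute $s=rt$.
H\"older's inequality gives
$\int_0^\infty pt^{p-1}T(|r|t)^\alpha T(t)^{1-\alpha}\dd t\le|r|^{-p\alpha}$, so
\[
|\cE(f_{\mu,\nu})|\le8Zn^{-\alpha}(p-1)\int_{-1}^1(1-r)^{p-2}|r|^{-p\alpha}\dd r .
\]
Choose $\alpha=\kappa(1-1/\log n)$. Then $1-p\alpha\ge1/\log n$ and $n^{-\alpha}\le e\,n^{-\kappa}$, so
the right side is at most $C_pZn^{-\kappa}\log n$. As $Z$ does not depend on $(\mu,\nu)$, this proves
\eqref{eq:radF}.\qed

\medskip\noindent\textbf{Proof of Corollary~\ref{cor}.}
The function $f/R_n^p$ is the integrand of the pair dilated by $1/R_n$, which lies in $\cM_p$ for large
$n$. Under the exponential moment, move all mass outside the ball of radius $R_n$ to the origin. This
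displaces each measure by $O(e^{-t'R_n})$ in $\mathrm W_p$ for some $t'>0$, and so changes $f$ uniformly by
$o(n^{-3})$. Hence $f/R_n^p$ is admissible for $\cB$ when $n$ is large. In both cases the factor $R_n^p$ is a
power of $\log n$. (In this corollary only, the power of the logarithm in $\lesssim$ depends on $p$.)\qed

\subsection{Proof of Theorem~\ref{th:low}}

In each part we bound the error on average over a random pair, following \citet{bakhvalov}. The seed of
the estimate may then be fixed.

\medskip\noindent\textbf{Local perturbations.}
Take unit vectors $x_1,\dots,x_J$, radii $r_j\in[1/2,1]$, a point $y\in\R^d$, and $\tau=2^{-p-2}/J$. Let
$\mu$ put mass $\tau r_j^{-p}$ at each of $\pm r_jx_j$, and let $\nu$ put mass $\tau$ at each of $\pm y$.
Both put their remaining mass at the origin. Write
\[
H(\theta)=\max_jr_j|\ip\theta{x_j}|,\qquad w(\theta)=|\ip\theta y| .
\]
The extreme atoms $\pm H$ of the projection of $\mu$ have mass at least $\tau$. The monotone coupling sends
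mass $\tau$ from $\pm H$ to $\pm w$, and everything else to $0$. Therefore
\begin{equation}\label{eq:gadget}
f(\theta)=2\tau\sum_j|\ip\theta{x_j}|^p+2\tau\big\{|H(\theta)-w(\theta)|^p-H(\theta)^p\big\}.
\end{equation}
The radii enter only through $H$. The term in braces is nonincreasing in $H$, with derivative at most
$-(w/2)^{p-1}$ for $0<H<w$. Below, $\delta>0$ is small, which the condition $n\ge C$ ensures.

\medskip\noindent\textbf{Part (i).}
Let $y=e_d$. As the points $r_jx_j$, take $(e_d\pm e_i)/2$ for $i<d$, together with $re_d$, where $r=1/2$ or
$r=1/2+\delta$. Then $\mu$ has $4d-1$ atoms and
\[
H(\theta)=\max\Big\{\tfrac12|\theta_d|+\tfrac12\max_{i<d}|\theta_i|,\ r|\theta_d|\Big\},
\]
where subscripts on $\theta$ now denote coordinates. The two integrands coincide outside
$\{\max_{i<d}|\theta_i|<2\delta|\theta_d|\}$, a set of measure at most $C\delta^D$. On
$\{\max_{i<d}|\theta_i|\le\delta|\theta_d|\}$, which has measure at least $c\delta^D$, the two values of $H$
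differ by at least $\delta/4$, both are below $w$, and $w\ge1/2$. By \eqref{eq:gadget}, the two integrals
differ by at least $c\delta^d$.

Apply one uniformly random rotation to both pairs, and take $\delta=cn^{-1/D}$ with $c$ small. With
probability at least $1/2$, the $n$ fixed directions all miss the set where the integrands differ. The
estimate is then the same for both pairs, so it errs by at least $c\delta^d$ for one of them. This proves (i).

\medskip\noindent\textbf{Part (ii).}
Measure distances by the angle $\arccos|\ip\theta x|$ between lines. Let $(x_j)$ be a maximal
$\delta$-separated family, so that $J$ is of order $\delta^{-D}$. It has a subfamily $\mathcal J$ of at least
$c\delta^{-D}$ points that lie within angle $1/2$ of $e_d$ and are pairwise more than $4\delta$ apart. Choose
$\delta=cn^{-1/D}$ so that $|\mathcal J|\ge2n$.

Set $r_j=1-\delta^2$ outside $\mathcal J$. On $\mathcal J$, let the $r_j$ be independent and uniform on
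$\{1-\delta^2,1\}$. Take $y=(4\tau)^{-1/p}e_d$. The $p$th moments of $\mu$ and $\nu$ are $2J\tau\le1/4$ and
$1/2$, so $(\mu,\nu)\in\cM_p$.

We always have $H\ge(1-\delta^2)\cos\delta>\cos2\delta$. Hence $r_j$ affects $f$ only within angle $2\delta$
of $x_j$, and these regions are disjoint for $j\in\mathcal J$. Within angle $\delta/2$ of $x_j$, raising $r_j$
increases $H$ by at least $\delta^2/2$, and there $w\ge\|y\|/2>1\ge H$. So the random radii contribute
additively to $\I(f)$, and each changes it by at least
\[
c\,\tau\|y\|^{p-1}\delta^{2+D}\ge c\,n^{-1/p-1-2/D}.
\]
An evaluation depends on at most one random radius, which we reveal to the estimate. After $n$ evaluations,
adaptive or not, at least $n$ radii remain independent and uniform. The conditional standard deviation of
$\I(f)$ is thus at least $c\sqrt n\,n^{-1/p-1-2/D}$, which proves (ii).

\medskip\noindent\textbf{Part (iii).}
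We use the cosine transform $\mathsf T\phi(\theta)=\int|\ip\theta x|\phi(x)\dd\U(x)$, as \citet{blm} do in
their lower bounds for zonoids. It multiplies spherical harmonics of even degree $\ell$ by a number of modulus
at least $c(1+\ell)^{-(d+2)/2}$ \citep[Section~6]{blm}.

Let $\nu$ be uniform on $\{\pm e_d\}$. For an even continuous $\phi$ with $|\phi|\le1/20$, define $\mu_\phi$ as
the sum of $(\frac14-\phi)\U$, the image of $(\frac14+4\phi)\U$ under $x\mapsto x/2$, and the remaining mass at
the origin. It is symmetric, and its second moments do not depend on $\phi$. Hence
\begin{equation}\label{eq:cos}
f(\theta)=\int(|\ip\theta x|-|\theta_d|)^2\dd\mu_\phi(x)=f_0(\theta)-2|\theta_d|\,\mathsf T\phi(\theta),
\end{equation}
where $f_0$ is the integrand for $\phi=0$.

Let $\Pi_L\subset L_2(\U)$ be the space of even polynomials of degree at most $2L$. Its dimension $s_L$ is of
order $L^D$. Take the least $L$ with $s_L\ge2n$. Let $G$ be a standard Gaussian element of $\Pi_{2L}$, and put
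$\phi=\sigma\mathsf T^{-1}G$. By the addition formula, $\phi(x)$ has variance at most
$C\sigma^2L^{d+2}L^D=C\sigma^2L^{2D+3}$. By Bernstein's inequality for trigonometric polynomials,
$\|\phi\|_\infty$ is at most twice the maximum of $|\phi|$ over a geodesic $1/(8L)$-net, which has at most $Cn$
points. Thus $\|\phi\|_\infty\le1/20$ with probability at least $3/4$ if
\[
\sigma=cL^{-D-3/2}/\sqrt{\log n}.
\]

Run the estimate on the right side of \eqref{eq:cos}, which is defined for every $G$, and reveal $G$ at the $n$
chosen directions. Conditionally on these values, $G$ is a known function plus a standard Gaussian element of the
subspace $E\subset\Pi_{2L}$ of polynomials vanishing at those directions. By induction on the evaluations, this
holds for adaptive choices as well.

Let $P_1,\dots,P_m$ be an orthonormal basis of $E\cap\Pi_L$, so that $m\ge s_L/2$. Put
$P=s_L^{-1}\sum_iP_i^2\in E$. The addition formula gives $0\le P\le1$, and $\I(P)\ge1/2$. Hence
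$\I(|\theta_d|P)\ge c$ while $\|P\|_2\le1$. It follows that $\I(f)=\I(f_0)-2\sigma\I(|\theta_d|G)$ is conditionally
Gaussian with standard deviation at least $c\sigma$. Any estimate thus errs by at least $c\sigma$ with probability
at least $1/2$. With probability at least $1/4$, this happens and $(\mu_\phi,\nu)\in\cB$. Since $\sigma$ is of order
$n^{-1-3/(2D)}/\sqrt{\log n}$, part (iii) follows.\qed

\end{document}
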